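# Exact Leading Constants for Sequential Prediction with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner observes i.i.d. examples from an unknown distribution, mixed with correctly labeled adversarial injections. It pays for every mistake and for every abstention on an i.i.d. example. The optimal error in this model has so far been determined only up to constant or logarithmic factors. We find exact leading terms, for fixed dimension and horizon $T\to\infty$. For half-spaces in $\mathbb R^2$ and $\mathbb R^3$, the minimax expected error of randomized learners is $(1+o(1))\sqrt{2T}$. For half-spaces in $\mathbb R^d$, $d\ge2$, consider deterministic learners that abstain on at most $A$ i.i.d. examples with probability $1-1/T$, where $T^{\Omega(1)}\le A\le T^{1-\Omega(1)}$. Their optimal mistake bound is $(1+o(1))\lfloor d/2\rfloor\, T/A$. Both results hold for oblivious and for adaptive adversaries. The coefficient $\lfloor d/2\rfloor$ is the exponent in the Upper Bound Theorem for polytopes. For the hardest class of VC dimension $d$ on a countable domain, against oblivious adversaries, the coefficient is $d$.

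## 1 Introduction

In the injection model of [GHMS24], an adversary inserts arbitrary, correctly labeled points into an i.i.d. stream. The learner is not told which points were inserted. It may abstain, and abstaining is free on exactly those points. With a known i.i.d. distribution, every VC class can be learned with error logarithmic in the horizon $T$.

Our starting point is [Anon25], which proves two bounds for an unknown distribution (both also appear in [EG26]). A tree class of VC dimension 1 forces expected error about $0.2\sqrt T$, and half-spaces in $\mathbb R^2$ can be learned with error $\tilde O(T^{2/3})$. Later work obtained the rate $\Theta(\sqrt{dT})$ for the hardest class of VC dimension $d$ against oblivious adversaries [BEGNY26]. For half-spaces of fixed dimension against adaptive adversaries, the best bound we know of is $O(\sqrt{T\log T})$ [Mon26].

These results cannot tell trees and half-planes apart, which suggests two questions: (1) *How far can the lower bound for trees be raised, and the upper bound for half-planes be lowered?* (2) *Which property of half-spaces sets the exchange rate between mistakes and abstentions?*

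We show that the two bounds meet at $\sqrt{2T}$, and that for deterministic learners the exchange rate is $\lfloor d/2\rfloor$. Write $R_T$ for the minimax expected error of randomized learners. Write $M_T(A)$ for the best mistake bound of a deterministic learner whose abstention error is at most $A$ with probability at least $1-1/T$. The dimension is fixed, $T\to\infty$, and $T^a\le A\le T^{1-a}$ for a fixed $a>0$.

1. For half-spaces in $\mathbb R^2$ and $\mathbb R^3$, and for the hardest class of VC dimension 1 on a countable domain, $R_T=(1+o(1))\sqrt{2T}$. This holds for both oblivious and adaptive adversaries. In $\mathbb R^4$ the error is strictly larger, at least $(1-o(1))\sqrt{3T}$.
2. For half-spaces in $\mathbb R^d$, $d\ge 2$, and either kind of adversary, $M_T(A)=(1+o(1))\lfloor d/2\rfloor T/A$.
3. For the hardest class of VC dimension $d\ge1$ on a countable domain, and oblivious adversaries, $M_T(A)=(1+o(1))\,dT/A$.

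In the settings of items 2 and 3 that are not covered by item 1, we determine $R_T$ only within a factor of $\sqrt2$.

### Other Related Work

**Tradeoff Lower Bounds.** The idea of hiding one i.i.d. block among injected blocks that look like it is from [Anon25]. Tradeoffs of the correct order were proved for VC dimension 1 in [YB26] and for VC dimension $d$ in [BEGNY26]. We keep the hidden block. The constants come from new choices of where the surprising labels fall and when a block ends.

**Potentials and Brackets.** Predicting only when a mistake would shrink a potential goes back to [GHMS24]. From the censored-feedback learner of [BEGNY26] we borrow the device of updating only on mistakes, which permits a union bound over version spaces. Covering a version space of half-spaces by simplices is the method of [BKMS21]. The learner of [Mon26] builds such covers from the contaminated history once per epoch. To obtain exact constants, we construct predictors with at most $\lfloor d/2\rfloor$ mistakes each, and switch among them with only lower-order loss.

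## 2 Preliminaries

**Notation.** Let $\mathcal F$ be a class of functions $\mathcal X\to\{-1,1\}$. For $G\subseteq\mathcal F$, put $G_{x\to y}=\{f\in G:f(x)=y\}$. A labeled sequence is *realizable* if some concept agrees with it, and those concepts form its *version space*. For $x\in\mathbb R^d$, put $\bar x=(x,1)$. A half-space with parameter $v\in\mathbb R^{d+1}$ labels $x$ positive when $\langle v,\bar x\rangle>0$ (strict type) or when $\langle v,\bar x\rangle\ge0$ (weak type). For all other classes we take $\mathcal X$ countable, to avoid questions of measurability.

**The Learning Model.** The adversary first fixes a distribution $\mathcal D$ and a target $f^*\in\mathcal F$. The learner knows only $\mathcal F$ and $T$. Round $t\in[T]$ has three steps.

1. The adversary either injects a point $x_t$, or declares the round *clean*, in which case $x_t$ is a fresh draw from $\mathcal D$.
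2. The learner sees $x_t$ and outputs $\hat y_t\in\{-1,1,\perp\}$.
3. The label $y_t=f^*(x_t)$ is revealed.

Here $Err_{mis}$ counts the rounds with $\hat y_t=-y_t$, and $Err_{abs}$ counts the clean rounds with $\hat y_t=\perp$. An *adaptive* adversary may use the whole past in step 1. An *oblivious* adversary fixes the injection times and injected points in advance, possibly at random.

For either kind of adversary, define
$$R_T=\inf_{\text{randomized learners}}\ \sup_{\text{adversaries}}\ \mathbb E[Err_{mis}+Err_{abs}].$$
Let $M_T(A)$ be the least $M$ for which some deterministic learner satisfies both of the following:

- $Err_{mis}\le M$ on every realizable sequence of length $T$;
- $\Pr[Err_{abs}>A]\le1/T$ against every adversary.

Throughout, $A$ is an integer with $T^a\le A\le T^{1-a}$. Asymptotic notation may depend on $a$ and on the dimension.

**Standard Tools.** A set is *shattered* if the class realizes all of its labelings, and the VC dimension is the largest size of a shattered set. We use three classical results, all of which can be found in [Mat02].

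- *Sauer's lemma.* A class of VC dimension $d$ has at most $(N+1)^d$ labelings on $N$ points.
- *The $\varepsilon$-net theorem* [HW87]. Fix a set family of bounded VC dimension. With probability at least $1-\delta$, every member missed by $n$ i.i.d. draws has mass $O(\log(2n/\delta)/n)$.
- *The Upper Bound Theorem* [McM70]. A $d$-dimensional polytope with $N$ facets has $O(N^{\lfloor d/2\rfloor})$ vertices.

## 3 Lowerbound

We isolate the property of a class that the adversary needs, and then describe how the adversary uses it.

**Concept Class.** The property is that any $k$ out of many points can receive surprising labels, and that this can be repeated indefinitely.

**Definition 1.** *A class $\mathcal F$ is* $k$-branching *if there is a nonempty family of nonempty subclasses, called* states, *with the following property. For every state $G$ and every $n$, there are distinct points $p_1,\dots,p_n$ and* default labels *$\sigma_1,\dots,\sigma_n$ such that each $I\subseteq[n]$ with $|I|\le k$ has a state $G_I\subseteq G$ whose concepts all satisfy*
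$$f(p_i)=-\sigma_i\quad(i\in I),\qquad f(p_i)=\sigma_i\quad(i\notin I).$$

**Lemma 1.** *For $d\ge2$, half-spaces in $\mathbb R^d$ are $\lfloor d/2\rfloor$-branching. For every $k\ge1$, some class of VC dimension $k$ on a countable domain is $k$-branching.*

The first statement comes from the neighborliness of cyclic polytopes. For $k=1$, the second class is essentially the tree of [Anon25], with unbounded depth and degree.

**Adversary.** Fix $n=k+T^5$ and a length $L\le T$. A *block* played from state $G$ is a pair $(\omega,J)$, where $\omega:[L]\to[n]$ is injective, $J\subseteq[L]$, and $|J|\le k$.

- Round $t$ of the block shows $p_{\omega(t)}$. It has the default label unless $t\in J$, in which case the label is *flipped*.
- The next state is $G_{\omega(J)}$. The block may be stopped early, after its last flip.
- The target is any concept in the final state, so every concatenation of blocks is realizable.

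When $\omega$ is uniform, the unflipped rounds of a block are almost exactly i.i.d. The adversary can therefore make them clean without the learner noticing.

**Theorem 1.** *Let $\mathcal F$ be $k$-branching, for a fixed $k\ge1$. Against oblivious adversaries, and hence also against adaptive ones:*

*(a) $M_T(A)\ge(1-o(1))\,kT/A$ whenever $T^a\le A\le T^{1-a}$;*

*(b) $R_T\ge(1-o(1))\sqrt{(k+1)T}$.*

*Proof Sketch.* For (a), take $L$ slightly larger than $A$. Suppose that after some history no block causes $k$ mistakes. A few flips at random times then have a constant probability of making the learner abstain on nearly the whole block. This violates its abstention guarantee.

For (b), most blocks have $k$ flips and stop at the last one, after about $kL/(k+1)$ rounds on average. A small fraction have $k-1$ flips and last all $L$ rounds, and one of these is clean. Before its label is shown, an unflipped round of a long block looks like a flipped round of a short block. At $L=\sqrt{(k+1)T}$, predicting and abstaining on such a round cost about the same.

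Appendix A proves Lemma 1 and the theorem.

## 4 Upperbound for Half-spaces and VC Classes

We treat three settings together.

| Setting | Class | Adversary | $k$ |
|---|---|---|---|
| (H) | half-spaces in $\mathbb R^d$, $d\ge2$ | adaptive | $\lfloor d/2\rfloor$ |
| (T) | VC dimension 1, countable domain | adaptive | $1$ |
| (V) | VC dimension $d\ge1$, countable domain | oblivious | $d$ |

**Learner.** A *score* assigns a number $Z_S(G)\ge0$ to every realizable sequence $S$ and subclass $G$. For a constant $C$, it must satisfy
$$Z_S(\mathcal F)\le C(|S|+1)^k,\qquad Z_S(G)\ge1\ \text{ if some } f\in G \text{ agrees with } S. \tag{1}$$
For half-spaces, $Z_S(G)$ counts the pieces that meet $G$ in a cover of the version space of $S$ by simplicial cones.

A *voter* has a fixed *pool* $S$ of past examples and a *factor* $b>1$. It starts with $G=\mathcal F$. Given $x$, it predicts a label $y$ such that
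$$Z_S(G_{x\to-y})<Z_S(G)/b.$$
It prefers $+1$ if both labels qualify, and abstains if neither does. After a wrong prediction $y$, it replaces $G$ by $G_{x\to-y}$. Otherwise it leaves $G$ unchanged. By (1), on any realizable continuation of $S$, its number of mistakes is at most
$$\log_b\big(C(|S|+1)^k\big). \tag{2}$$

**Lemma 2.** *Each of the three settings has a score with the following property. Fix $\gamma>0$, let $T$ be sufficiently large, and put $g=T^\gamma$. Consider a voter with factor $b\ge g$ whose pool is a fixed interval of rounds, and which runs after that interval. Let $n$ be the number of clean examples in the pool. With probability at least $1-T^{-4}$, the set on which the voter would abstain has $\mathcal D$-mass at most $bg/n$ in every round. (For $n=0$ nothing is asserted.)*

Set $\gamma=a/(5k+5)$, $g=T^\gamma$ and $W=\lceil Ag\rceil$. Divide time into *epochs* of $W$ rounds. We run two kinds of voters.

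- Each epoch has an *epoch voter*. Its pool is everything before the epoch, and its factor is $g$.
- Each $s\in\{0,\dots,T-1\}$ has a *window voter* $V_s$, which starts in round $s+1$. Its pool is the last $\min(s,W)$ examples up to round $s$, and its factor is $A/g^4$.

A voter updates on its own mistakes, whether or not the learner follows it.

> **Algorithm 1: Learner with lag at most $A$**
>
> **for** $t=1,\dots,T$ **do**
> 1. Choose $s_t\in\{t-A,\dots,t-1\}$ by one of the rules below, and receive $x_t$.
> 2. If the current epoch voter predicts, output its prediction.
> 3. Otherwise, copy the output of $V_{s_t}$ (abstain if $s_t<0$).
> 4. Receive $y_t$ and update all running voters.
>
> *Randomized rule.* Draw $s_t$ uniformly, with fresh randomness in each round.
>
> *Deterministic rule.* In an unlocked round, take $s_t=t-1$. If $V_{t-1}$ errs in that round, lock the next $A-1$ rounds to the index $t-1$. All other rounds are unlocked.

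**Theorem 2.** *In each of the settings (H), (T) and (V), for fixed dimension and $T^a\le A\le T^{1-a}$, Algorithm 1 has the following guarantees.*

*(a) With the deterministic rule, $Err_{mis}\le(1+o(1))kT/A$ on every realizable sequence, and $Err_{abs}\le(1+o(1))A$ with probability at least $1-1/T$.*

*(b) With the randomized rule, $\mathbb E[Err_{mis}]\le(1+o(1))kT/A$ and $\mathbb E[Err_{abs}]\le(\frac12+o(1))A$.*

*Consequently, $M_T(A)\le(1+o(1))kT/A$ and $R_T\le(1+o(1))\sqrt{2kT}$.*

Together with Lemma 1 and Theorem 1, this gives all the results in the introduction. The bounds on $M_T(A)$ match for every $k$, and those on $R_T$ match for $k=1$.

*Proof Sketch.* The score of a window voter starts at $O(W^k)$, and each mistake divides it by nearly $W$. So there is no room for a $(k+1)$st mistake. Such a large factor is useful only if the pool is rich in clean examples. Epoch voters handle the case of sparse clean examples, and they make $o(T/A)$ mistakes in total.

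Once $s_t$ has passed the first $2\lceil A/g\rceil$ clean examples, one of the two voters covers almost all of $\mathcal D$. The main cost is waiting for this to happen. That wait is at most $A$ rounds under the deterministic rule, and at most $A/2$ rounds in expectation under the randomized rule.

Appendix B proves Lemma 2 and the theorem.

## 5 Conclusion

Trees, half-planes and half-spaces in $\mathbb R^3$ have VC dimensions 1, 3 and 4. All three nevertheless have minimax error $(1+o(1))\sqrt{2T}$. In higher dimensions, the deterministic tradeoff for half-spaces is set by the extremal theory of polytopes: cyclic polytopes give the lower bound, and the Upper Bound Theorem gives the learner.

For $k\ge2$, we have placed the leading constant of $R_T$ only between $\sqrt{k+1}$ and $\sqrt{2k}$. The first open case for half-spaces is $\mathbb R^4$, where it lies between $\sqrt3$ and $2$. Our estimates do not cover dimensions that grow with $T$, and we make no claim about running time.

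## A Proof of Theorem 1

**Proof of Lemma 1 for half-spaces.** Let $k=\lfloor d/2\rfloor$. A state is the set of strict half-spaces with parameter in a nonempty open set $O\subseteq\mathbb R^{d+1}$. Fix $O$ and $n$. For $I\subseteq[n]$ with $|I|\le k$, define
$$\varphi_I(z)=\prod_{i\in I}(z-i)^2-\tfrac12 .$$
This polynomial has degree at most $d$. It is negative on $I$ and positive at every other integer, including $0$.

Choose a basis $v_0,\dots,v_d$ of $\mathbb R^{d+1}$ with $v_0\in O$. For $\eta>0$, define a linear isomorphism $\Lambda$ from polynomials of degree at most $d$ to $\mathbb R^{d+1}$ by $\Lambda(1)=v_0$ and $\Lambda(z^j)=\eta v_j$ for $j\ge1$. For small $\eta$, all the vectors $v_I=\Lambda(\varphi_I/\varphi_I(0))$ lie in $O$.

Define $a_i\in\mathbb R^{d+1}$ by $\langle a_i,\Lambda\varphi\rangle=\varphi(i)$ for all $\varphi$. Then $\langle a_i,v_I\rangle$ is negative for $i\in I$ and positive otherwise. These finitely many strict inequalities survive a small perturbation of the $a_i$. We may therefore assume $a_i=c_i\bar p_i$, with $c_i\ne0$ and distinct points $p_i\in\mathbb R^d$. Take $\sigma_i=\operatorname{sign}(c_i)$, and let $G_I$ be given by a sufficiently small neighborhood of $v_I$ in $O$.

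**Proof of Lemma 1 for trees.** The domain consists of all tuples $(I_1,\dots,I_r,j)$, where $r\ge0$, $j\in\mathbb N$, and each $I_i\subseteq\mathbb N$ has size at most $k$. It is countable. A concept is an infinite sequence $(\theta_1,\theta_2,\dots)$ of such sets. It labels the tuple positive exactly when $\theta_i=I_i$ for all $i\le r$ and $j\in\theta_{r+1}$.

A state fixes a prefix $(\theta_1,\dots,\theta_r)$. The points $p_j=(\theta_1,\dots,\theta_r,j)$, with default label $-1$, satisfy Definition 1. In particular, some $k$ points are shattered.

Conversely, the points of a shattered set can all be positive together, so their prefixes are nested. If two prefixes had different lengths, a positive label on the longer tuple would determine the label of the shorter one. Hence all prefixes are equal, and then at most $k$ of the points can be positive together. The VC dimension is therefore $k$. $\square$

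**Making a block clean.** Suppose that $\omega$ is uniform given $J$. Fix $J$ and the values of $\omega$ on $J$. Let $\mathcal D$ be uniform on the $n-|J|$ points outside $\omega(J)$, and fill the unflipped rounds with independent draws from $\mathcal D$.

These draws are distinct except with probability $L^2/(n-k)\le T^{-3}$. Conditioned on being distinct, they have the original distribution. The next state depends only on $\omega(J)$, so $\mathcal D$, the target and all injections can be fixed before the draws are made. Thus an oblivious adversary can make the unflipped rounds of one block clean, while changing the law of the experiment by at most $T^{-3}$ in total variation.

**Deterministic learners.** Fix $\varepsilon>0$, and set $h=\lceil\varepsilon A\rceil$ and $L=A+k(h+1)$. Take a deterministic learner with $\Pr[Err_{abs}>A]\le1/T$ against every oblivious adversary.

We claim that for large $T$, after any concatenation of blocks of total length at most $T-L$, some block causes at least $k$ mistakes. Suppose this fails after some history. Call a block $(\omega,J)$ *costly* if $|J|\le k-1$ and, after that history, the learner abstains on more than $A$ of its unflipped rounds.

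Fix $\omega$, and call a round *exposed* if the learner predicts the default label in it. Given $u\in[h]^k$, run the learner on $\omega$ as follows. Flip the $u_1$th exposed round, then the $u_2$th exposed round after that one, and so on, for up to $k$ flips. Let $J(u)$ be the set of flipped rounds.

Every flip is a mistake, so $|J(u)|\le k-1$ by our supposition. Hence there are fewer than $u_1+\dots+u_k\le kh$ exposed rounds. A prediction opposite to the default falls on an unflipped round and is a mistake, so there are fewer than $k$ of those. The learner therefore abstains on more than $L-kh-k=A$ rounds, all of them unflipped. So $(\omega,J(u))$ is costly.

The block $(\omega,J)$ determines the learner's run. Thus $J(u)=J$ determines $u_1,\dots,u_{|J|}$, and each $J$ arises from at most $h^{k-|J|}$ vectors $u$. For every $\omega$, it follows that
$$\sum_{J:\ (\omega,J)\text{ costly}}h^{-|J|}\ge1. \tag{3}$$

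Now draw $\omega$ uniformly. Independently, draw $j$ uniformly from $\{0,\dots,k-1\}$, and draw $J$ uniformly among the $j$-subsets of $[L]$. Each $J$ with $|J|\le k-1$ has probability at least
$$\frac1{kL^{|J|}}\ge\frac1k\Big(\frac hL\Big)^{k-1}h^{-|J|}.$$
By (3), the block is costly with probability at least $(h/L)^{k-1}/k$. This is bounded below by a positive constant depending only on $k$ and $\varepsilon$.

Inject the history, play this block with its unflipped rounds made clean, and fill the remaining rounds with injections. For large $T$, this oblivious adversary has $\Pr[Err_{abs}>A]>1/T$. The contradiction proves the claim.

Applying the claim repeatedly gives a realizable sequence with at least
$$k\lfloor T/L\rfloor=(1-o(1))\frac{kT}{(1+k\varepsilon)A}$$
mistakes. Since $\varepsilon$ is arbitrary, (a) follows.

**Randomized learners.** Fix $\varepsilon\in(0,1/2)$ and set
$$L=\Big\lceil\sqrt{(k+1)T}\Big\rceil,\qquad B=\Big\lfloor\frac{(1-\varepsilon)(k+1)T}{k(L+1)}\Big\rfloor,\qquad K=\lceil(1+\varepsilon)\varepsilon B\rceil .$$
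Generate $B$ blocks using independent randomness, each with a uniform $\omega$.

- With probability $\varepsilon$ the block is *long*: $J$ is a uniform $(k-1)$-subset of $[L]$, and all $L$ rounds are played.
- Otherwise it is *short*: $J$ is a uniform $k$-subset of $[L]$, and the block stops after round $\max J$.

Independently, draw $r$ uniformly from $[K]$. The adversary makes the unflipped rounds of the $r$th long block clean, if that block exists, and injects everything else. It truncates or pads the stream to length $T$.

A short block has expected length $k(L+1)/(k+1)$, and $L$ is at most twice this number. The expected total length is thus at most $B(1+\varepsilon)k(L+1)/(k+1)\le(1-\varepsilon^2)T$. By Hoeffding's inequality, except with probability $e^{-\Omega(\sqrt T)}$, the total length is at most $T$ and there are at most $K$ long blocks.

Consider the untruncated stream before any block is made clean, and let the learner abstain after round $T$. This experiment is independent of $r$. Let $X$ be the number of mistakes, and let $Y$ be the number of abstentions on unflipped rounds of long blocks. Both are at most $BL=O(T)$. Averaging over $r$, and accounting for the exceptional event and the total variation error, gives
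$$\mathbb E[Err_{mis}+Err_{abs}]\ge\mathbb E[X+Y/K]-o(1). \tag{4}$$

**The cost of one block.** Condition on everything before a given block. Supposing that the block is long, let $\alpha$, $u$ and $w$ be the expected numbers of unflipped rounds in which the learner abstains, predicts the default, and predicts its opposite. Then $\alpha+u+w=L-k+1$.

Take $|J|=k-1$ and $t\notin J$. When the learner acts in round $t$, its view in the long block $(\omega,J)$ is identical to its view in the short block $(\omega,J\cup\{t\})$. In the short block, predicting the default is a mistake. The map $(J,t)\mapsto(J\cup\{t\},t)$ is a bijection onto the $k$-subsets with one marked element. So the expected number of mistakes on the flipped rounds of a short block is
$$u\binom L{k-1}\Big/\binom Lk=\frac{ku}{L-k+1}\ge\frac{ku}L .$$
The block's contribution to $\mathbb E[X+Y/K]$ is therefore at least
$$(1-\varepsilon)\frac{ku}{L}+\varepsilon w+\frac{\varepsilon\alpha}K\ \ge\ (L-k+1)\min\Big\{\frac{(1-\varepsilon)k}L,\ \varepsilon,\ \frac\varepsilon K\Big\}.$$

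Sum over the $B=(1+o(1))(1-\varepsilon)L/k$ blocks. The three terms of the minimum give, respectively, $(1+o(1))(1-\varepsilon)^2L$, $\Theta(T)$ and $(1+o(1))L/(1+\varepsilon)$. By (4), the expected error is at least $(1-o(1))(1-\varepsilon)^2L$. Since $\varepsilon$ is arbitrary, (b) follows. $\square$

## B Proof of Theorem 2

We first prove Lemma 2. The class $G$ held by a voter always contains $f^*$. The voter can abstain only on
$$\mathrm{Bad}(S,G)=\{x:\ Z_S(G_{x\to-f^*(x)})\ge Z_S(G)/b\},$$
so it suffices to bound the mass of this set.

**Scores from cells.** For $Q\subseteq\mathcal F$, put $\Delta(Q)=\{x: f(x)\ne f^*(x)\text{ for some }f\in Q\}$. In settings (H) and (T), we construct a family of subclasses, called *cells*, with two properties.

1. The version space of any realizable sequence of length $N$ is a union of $O((N+1)^k)$ cells.
2. For every $f^*$, the sets $\Delta(Q)$, as $Q$ ranges over all cells, form a family of VC dimension $O(1)$.

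Given such a family, fix a cover as in property 1 for each $S$. Let $Z_S(G)$ be the number of cells in this cover that meet $G$. Then (1) holds.

Draw the clean examples $z_1,\dots,z_T$ in advance, and reveal the next one in each clean round. However the adversary adapts, the clean examples in the pool are consecutive terms of this sequence. Apply the $\varepsilon$-net theorem with $\delta=T^{-6}$ to each of the at most $T^2$ runs of consecutive terms. With probability at least $1-T^{-4}$, every set $\Delta(Q)$ that misses a run of length $n$ has mass $O(\log T)/n\le g/n$.

A cell $Q$ in the cover for $S$ lies in the version space, so $\Delta(Q)$ misses the whole pool. Hence, simultaneously for all $G$,
$$\mathbb E_{x\sim\mathcal D}\,Z_S(G_{x\to-f^*(x)})\le\sum_{\substack{Q\text{ in the cover}\\ Q\cap G\ne\emptyset}}\mathcal D(\Delta(Q))\le Z_S(G)\,\frac gn .$$
For $G\ni f^*$, Markov's inequality gives $\mathcal D(\mathrm{Bad}(S,G))\le bg/n$, as required.

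**Cells for half-spaces.** A cell is specified by a type, strict or weak, and a set $U$ of at most $d+1$ vectors in $\mathbb R^{d+1}$. It consists of the half-spaces of that type with parameter $v=\sum_{u\in U}\lambda_uu$, where every $\lambda_u>0$. The empty set $U$ gives $v=0$.

The set of signs that $\langle v,\bar x\rangle$ takes on a cell is determined by the signs of $\langle u,\bar x\rangle$ for $u\in U$. So $\Delta(Q)$ is a Boolean combination of at most $2d+3$ half-spaces. By Sauer's lemma, such sets have polynomially many traces on a finite set. This gives property 2.

For property 1, let $S=((x_i,y_i))_{i\le N}$. Every concept in the version space has its parameter in the cone
$$\mathcal K=\{v:\ y_i\langle v,\bar x_i\rangle\ge0\text{ for all }i\}.$$
Intersect $\mathcal K$ with one of the $2^{d+1}$ facets of the unit $\ell_1$ ball. The result is a polytope $P$, defined by $N+d+1$ inequalities in a $d$-dimensional affine space. We show that a nonempty such $P$ is a union of $O((N+1)^k)$ possibly degenerate simplices.

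Relax each inequality by a small, generic, positive amount. This gives a simple $d$-polytope containing $P$, which has $O((N+1)^k)$ vertices by the Upper Bound Theorem. Each vertex of a simple polytope lies in $d!$ complete flags of faces. So the barycentric subdivision has $O((N+1)^k)$ full-dimensional simplices.

Let the relaxation tend to zero, and pass to a subsequence along which the number of simplices is constant and all their vertices converge. The limit simplices lie in $P$. They also cover $P$, because each point of $P$ belongs infinitely often to the simplex with some fixed index.

Take as $U$ every subset of the vertex set of every such simplex, over all facets of the $\ell_1$ ball, together with $U=\emptyset$. The resulting $O((N+1)^k)$ sets of positive combinations cover $\mathcal K$. Since $U\subseteq\mathcal K$, each function $y_i\langle v,\bar x_i\rangle$ is either identically zero or everywhere positive on such a set. For either type, the concepts in the corresponding cell therefore all label $S$ in the same way. Keeping the cells that label $S$ correctly proves property 1.

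For each $N$, the requirements on the cover are semialgebraic. The cover can thus be chosen semialgebraically in $S$, which makes the learner measurable.

**Cells for VC dimension 1.** We use a form of the tree structure in [BD15]. Fix $f_0\in\mathcal F$, and let $F_x=\{f:f(x)\ne f_0(x)\}$. Any two sets $F_x$ and $F_{x'}$ are nested or disjoint, since otherwise $f_0$ and three other concepts would shatter $\{x,x'\}$. Hence $\mathcal F$ has a linear order in which every $F_x$ is an interval. For finite $\mathcal F$, a depth-first order works, and the general case follows by compactness.

Let the cells be the intervals of this order. Any $N$ points cut $\mathcal F$ into at most $2N+1$ intervals, on each of which their labels are constant. This gives property 1. The trace of $\Delta(Q)$ on these points depends only on which consecutive run of these intervals $Q$ meets. So there are $O(N^2)$ traces, which gives property 2.

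**A score for general VC classes.** In setting (V), define
$$\mathcal E_S(G)=\big\{\{i:f(x_i)\ne y_i\}:f\in G\big\},\qquad Z_S(G)=\sum_{I\in\mathcal E_S(G)}2^{-|I|}.$$
A concept that agrees with $S$ contributes the empty set. Together with Sauer's lemma, this gives (1).

Condition on the choices of the oblivious adversary, so that $n\ge1$ is fixed. Since $b\ge g$, (2) bounds the voter's mistakes by a constant $m_0$. Its class is therefore always the version space of some set of at most $m_0$ rounds after the pool. There are at most $(T+1)^{m_0}$ such sets of rounds.

Fix one such set and condition on its examples, which are independent of the pool. This fixes a class $G\ni f^*$. We bound a high moment of $\beta=\mathcal D(\mathrm{Bad}(S,G))$.

Append $m$ fresh clean examples to $S$, obtaining $S'$. All $m$ fall in $\mathrm{Bad}(S,G)$ with probability $\mathbb E[\beta^m]$. Define a distribution on $\mathcal E_{S'}(G)$ by $\mu(I)=2^{-|I|}/Z_{S'}(G)$. Call a position $j$ of $S'$ *heavy* if $\Pr_{I\sim\mu}[j\in I]\ge3^{-m}/b$.

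*An appended example in $\mathrm{Bad}(S,G)$ is heavy.* Summing over the possible extensions of each member of $\mathcal E_S(G)$ gives $Z_{S'}(G)\le(3/2)^mZ_S(G)$. Suppose that the appended example $x_j$ lies in $\mathrm{Bad}(S,G)$. Each member of $\mathcal E_S(G_{x_j\to-f^*(x_j)})$ extends to a member of $\mathcal E_{S'}(G)$ that contains $j$ and has at most $m$ additional elements. These extensions are distinct, so their total weight is at least $2^{-m}Z_S(G)/b$. Dividing by $Z_{S'}(G)$ shows that $j$ is heavy.

*Few positions are heavy.* Since $Z_{S'}(G)\ge1$, we have $|I|\le\log_2(1/\mu(I))$. So $\mathbb E_\mu|I|$ is at most the entropy of $\mu$. By Sauer's lemma, this entropy is at most $\ell=d\log_2(T+m+1)$. There are therefore at most $3^mb\ell$ heavy positions.

The $n+m$ clean examples in $S'$ are exchangeable, and permuting them permutes the heavy positions accordingly. Hence
$$\mathbb E[\beta^m]\le\Pr[\text{all }m\text{ appended positions are heavy}]\le\Big(\frac{3^mb\ell}{n+m}\Big)^m .$$
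Markov's inequality gives $\Pr[\beta>bg/n]\le(3^m\ell/g)^m$. Choose a constant $m$ with $\gamma m>m_0+4$. For large $T$, a union bound over the sets of rounds gives failure probability at most $T^{-4}$. This completes the proof of Lemma 2. $\square$

We now prove the theorem. The choice of $\gamma$ ensures $A\ge g^{5k+5}$.

**Misclassification Error.** By (2), each epoch voter makes $O(1)$ mistakes. Together they make $O(T/W+1)=o(T/A)$ mistakes.

The factor $b=A/g^4$ of a window voter satisfies $b\ge g$. For large $T$, it also satisfies
$$b^{k+1}=(Ag)^k\cdot\frac{A}{g^{5k+4}}\ge g\,(Ag)^k>C(W+1)^k .$$
By (2), each window voter therefore makes at most $k$ mistakes over the entire stream.

Under the deterministic rule, every error of $V_{s_t}$ lies in an interval formed by a round that triggers a lock and the $A-1$ rounds after it. These intervals are disjoint, so there are at most $\lceil T/A\rceil$ of them. Each uses a single window voter. The window voters thus contribute at most $k\lceil T/A\rceil$ mistakes.

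Under the randomized rule, $s_t$ is independent of the past and of $x_t$. The expected contribution of the window voters is thus at most
$$\frac1A\,\mathbb E\sum_{s=0}^{T-1}\ \sum_{t=s+1}^{\min(s+A,T)}\mathbf 1[V_s\text{ errs in round }t]\le\frac{kT}A .$$

**Abstention Error.** There are at most $2T$ voters. Except with probability $2T^{-3}$, the conclusion of Lemma 2 holds for all of them. Call this the good event.

Let $n_0=\lceil A/g\rceil$. Let $\tau$ be the round of the $2n_0$th clean example, with $\tau=\infty$ if there is none. Call a clean round $t$ *protected* if $s_t\ge\tau$. Let $\xi_t$ indicate an abstention in a protected round. Let $\pi_t$ be the expectation of $\xi_t$ given the past, $s_t$, and whether round $t$ is clean.

Assume the good event. Suppose that round $t$ is protected and is the $i$th clean round. Let $n$ be the number of clean examples before its epoch.

- If $n\ge n_0$, the epoch voter gives $\pi_t\le g^2/n$. Also $i\le n+W\le2g^2n$ for large $T$, so $\pi_t\le2g^4/i$.
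- If $n<n_0$, then $\tau$ lies in the current epoch. The pool of $V_{s_t}$ contains every round of this epoch up to $s_t\ge\tau$, so it has at least $n_0$ clean examples. Thus $\pi_t\le(A/g^4)\,g/n_0\le g^{-2}$.

The second case arises only in the epoch containing $\tau$, so in at most $W$ rounds. On the good event, therefore,
$$\sum_t\pi_t\le\Gamma:=2g^4(1+\ln T)+W/g^2=o(A).$$
In particular, $\mathbb E\sum_t\xi_t\le\Gamma+2T^{-2}$.

The process $\exp\big(\sum_{t'\le t}(\xi_{t'}-(e-1)\pi_{t'})\big)$ is a nonnegative supermartingale starting at 1. Markov's inequality then gives
$$\sum_t\xi_t\le(e-1)\Gamma+2\ln T=o(A),$$
except with probability $T^{-2}+2T^{-3}\le1/T$.

It remains to count the unprotected clean rounds. At most $2n_0=o(A)$ of them occur up to time $\tau$. A later round $t=\tau+j$ is unprotected only if $s_t<\tau$, which requires $j<A$. Under the deterministic rule there are thus fewer than $A$ such rounds. Under the randomized rule, their expected number is at most
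$$\sum_{j=1}^{A-1}\Big(1-\frac jA\Big)=\frac{A-1}2 .$$
This proves (a) and (b).

**Choosing the lag.** To bound $M_T(A)$, apply (a) with lag $\lfloor(1-\varepsilon)A\rfloor$ and with $a/2$ in place of $a$. For large $T$, the abstention error is at most $A$ with probability at least $1-1/T$. The mistake bound is $(1+o(1))kT/((1-\varepsilon)A)$, and $\varepsilon>0$ is arbitrary.

To bound $R_T$, apply (b) with $A=\lceil\sqrt{2kT}\rceil$ and $a=1/3$. The expected total error is at most
$$(1+o(1))\Big(\frac{kT}A+\frac A2\Big)=(1+o(1))\sqrt{2kT}.\qquad\square$$
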